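\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{microtype}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\bY}{\mathbf{Y}}

\newtheorem{theorem}{Theorem}[section]

\title{Why Evaluation Weights Determine What a Release Must Keep:\\ Short Proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A log that reports only a summary of each decision-time history may fail to
identify a policy value. Lee, Zou, and Kosorok proved that identification
survives precisely when the summary determines the evaluation weights, and that
a radius of these weights equals the worst-case width of the identified
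interval. We give shorter proofs in the same generality. The criterion follows
by exchanging outcomes between two histories. The radius formula follows from
one separating hyperplane, applied directly to an arbitrary set of histories.

Their longest proof shows that an AIPW envelope is sharp for all outcome
distributions if and only if a coefficient set is coordinatewise two-level. We
obtain sufficiency from subadditivity and a quantile coupling, and necessity
from three outcome vectors and an inconsistent linear system. We also prove
their refinement and coupling theorems. The only outside results used are
textbook facts about finite-dimensional convexity.
\end{abstract}

\section{Introduction}

When the step counts of the HeartSteps study are pooled into five-minute bins,
between $6\%$ and $7\%$ of time points can no longer be placed on one side of a
150-step activity threshold \citep{lzk}. A policy that uses this threshold would
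act differently at histories that the pooled log cannot tell apart. In
off-policy evaluation (OPE), the same difficulty can arise whenever a history
$H$ is published only through a summary $G=R(H)$. When does such a summary
identify a policy value, and how much can be lost when it does not?

Lee, Zou, and Kosorok \citep{lzk} answer both questions. Their main result is a
criterion for identification together with its quantitative form
(Theorems~\ref{thm:exact} and~\ref{thm:radius} below). Their most involved
result describes when bounds built from the augmented
inverse-probability-weighted (AIPW) score are sharp (Theorem~\ref{thm:aipw}).
All five theorems stated here are theirs. Our contribution is to simplify the
proofs:
\begin{itemize}[leftmargin=1.25em,itemsep=2pt,topsep=3pt]
\item \textbf{Exactness and worst-case ambiguity.}
An exchange of outcomes between two histories replaces two lemmas based on a
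conditionally centered perturbation. For the radius formula, one separating
hyperplane replaces a reduction to binary outcomes, the analysis of a dual
linear program, and a compactness passage from finite to arbitrary sets of
histories.

\item \textbf{Optimal refinement.}
Optimal centers exist by lower semicontinuity on a finite-dimensional cube. This
removes a reduction to finite subsets and a coloring argument in an infinite
product space.

\item \textbf{AIPW sharpness.}
The sufficiency proof treats integrable outcomes directly, without a
finite-support reformulation or Wasserstein approximation. The necessity proof
replaces two geometric lemmas, a relative-interior perturbation, and a
supergradient construction by a few lines of linear algebra.
\end{itemize}

The separation argument is the one behind Smolyak's lemma in optimal recovery
\citep{smolyak,bakhvalov}. The quantile coupling comes from the work of
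Meilijson and N\'adas on critical paths with given marginals \citep{mn}. The
AIPW score is that of doubly robust OPE \citep{dudik}. We know of no proofs of
the five theorems other than those in \citep{lzk}.
Appendix~\ref{app:positioning} records which steps come from which source.

Sections~\ref{sec:release}--\ref{sec:refine} state the results about the release
map, and Sections~\ref{sec:sharp}--\ref{sec:aipw} those about a fixed observed
distribution. Appendices~\ref{app:release}--\ref{app:aipw} contain the complete
proofs.

\section{Exact releases and worst-case ambiguity}
\label{sec:release}

We use the model of \citep{lzk}. A history space $\cH$, a release map $R$ on
$\cH$, a behavior policy $\mu$, and target policies $\pi_1,\ldots,\pi_M$ on the
actions $\{1,\ldots,K\}$ are given. A law of $(H,A,Y(1),\ldots,Y(K))$ is
\emph{admissible} if the potential outcomes $Y(a)$ are integrable and, given
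$H$, the action $A$ is drawn from $\mu(\cdot\mid H)$ independently of them. Such
a law is specified by choosing the law of $(H,Y(\cdot))$. With $G=R(H)$ and
$Y=Y(A)$, its \emph{released law} is the law of $(G,A,Y)$. The \emph{fiber} of
a record $g\in R(\cH)$ is $\cH_g:=R^{-1}(g)$.

We adopt the measurability conventions implicit in \citep{lzk}. Policies and
singletons are measurable, and a measurable function of $h$ that is constant on
fibers is a measurable function of the record.

\subsection{Evaluation weights and exactness}

A finite set $\cE\subset\R^M$, the \emph{evaluation contract}, lists the linear
combinations of policy values that are wanted. For $b\in\cE$, put
\[
  \alpha_b(h)_a:=\sum_j b_j\pi_j(a\mid h),
  \qquad
  V_b:=\E\{\alpha_b(H)^\top Y(\cdot)\}.
\]
Since each $\pi_j(\cdot\mid h)$ is a probability vector,
\begin{equation}
  \sum_a\alpha_b(h)_a=s_b:=\sum_jb_j,
  \qquad
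  \|\alpha_b(h)\|_1\le\|b\|_1 .
  \label{eq:sum}
\end{equation}
Let $I$ be the set of actions $a$ such that $\alpha_b(h)_a\neq0$ for some
$b\in\cE$ and $h\in\cH$. Throughout, $\mu(a\mid h)>0$ for all $a\in I$ and
$h\in\cH$. The \emph{evaluation weight} $w_b(h,a)$ is
$\alpha_b(h)_a/\mu(a\mid h)$ for $a\in I$ and zero otherwise, so that
$V_b=\E\{w_b(H,A)Y\}$. The release is \emph{exact} if admissible laws with a
common released law always agree on every $V_b$, $b\in\cE$.

\begin{theorem}[Exactness criterion; Theorem 2.1 of \citep{lzk}]
\label{thm:exact}
A release is exact if and only if each function $w_b(\cdot,a)$, $b\in\cE$,
$a\in I$, is constant on every fiber. In particular,
$h\mapsto(w_b(h,a))_{b\in\cE,\,a\in I}$ is the coarsest exact release.
\end{theorem}

The reason is that two histories in a fiber can be made equally likely given
$A=a$. The data then cannot reveal which of them produced the successes.

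\subsection{The evaluation-weight radius}

Fix a record $g$ and write $Q_g$ for the law of $(A,Y)$ given $G=g$. The
admissible conditional laws given $G=g$ are just the admissible laws with
$H\in\cH_g$. Whenever $g$ is fixed, we work with these laws and omit the
conditioning. Call $Q_g$ \emph{attainable} if one of them induces it. The
\emph{sharp endpoints} $L_b(g;Q_g)$ and $U_b(g;Q_g)$ are the infimum and
supremum of $V_b$ over the laws that induce $Q_g$. For nonempty $B\subseteq\cH$,
define
\[
  \Omega_B(b):=\inf_{c\in\R^I}\ \sup_{h\in B}\
  \sum_{a\in I}\mu(a\mid h)\,|w_b(h,a)-c_a| ,
  \qquad
  \Omega_g(b):=\Omega_{\cH_g}(b).
\]

\begin{theorem}[Radius formula; Theorem 2.2 of \citep{lzk}]
\label{thm:radius}
In the model with all potential outcomes in $[0,1]$, every record $g$ and every
$b\in\cE$ satisfy
\[
  \sup_{Q_g\ \mathrm{attainable}}\{U_b(g;Q_g)-L_b(g;Q_g)\}=\Omega_g(b).
\]
\end{theorem}

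The proof rests on the reflection $Y(a)\mapsto1-Y(a)$. If the observed outcome
under each action in $I$ is a fair coin, reflecting these outcomes leaves $Q_g$
unchanged. Either some such reflection moves $V_b$ by a prescribed amount $t>0$,
or a hyperplane certifies that none does. The normal of that hyperplane gives a
center $c$ of radius at most $t$.

\section{Optimal finite-category refinement}
\label{sec:refine}

Suppose the fiber $\cH_g$ may be split into at most $m$ cells before release.
The \emph{cost} of a partition is the largest $\Omega_B(b)$ over its cells $B$
and over $b\in\cE$. Let $\chi_m(g;\cE)$ be the infimum of this cost. For a
center $c\in\R^{\cE\times I}$, set
\[
  d(h,c):=\max_{b\in\cE}\sum_{a\in I}\mu(a\mid h)\,|w_b(h,a)-c_{b,a}|.
\]

\begin{theorem}[Refinement by nearest centers; Theorem 3.1 of \citep{lzk}]
\label{thm:centers}
The function
\[
  \rho(c_1,\ldots,c_m):=\sup_{h\in\cH_g}\min_{\ell\le m}d(h,c_\ell)
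\]
attains its minimum, which equals $\chi_m(g;\cE)$. For any minimizer, every
assignment of histories to nearest centers gives an optimal partition.
\end{theorem}

Only attainment needs care, because $\cH_g$ carries no topology. The proof
compactifies the space of centers and leaves the histories alone.

\section{Sharp endpoints for a fixed released law}
\label{sec:sharp}

For this section and the next, fix $g$ and $b$, allow arbitrary integrable
outcomes, and assume
\begin{equation}
  \mu(a\mid h)=\mu_a>0
  \qquad(h\in\cH_g,\ a=1,\ldots,K).
  \label{eq:constant}
\end{equation}
Then $A$ is independent of $(H,Y(\cdot))$ within the fiber. Specifying $Q_g$ is
therefore the same as specifying the marginal laws $F=(F_1,\ldots,F_K)$ of the
potential outcomes, and every integrable $F$ is attainable. Write $L(F)$ and
$U(F)$ for the sharp endpoints and $\Gamma(F)$ for the couplings of these
marginals. Define
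\[
  \cC:=\overline{\operatorname{conv}}\{\alpha_b(h):h\in\cH_g\},
  \qquad
  \sigma(y):=\max_{u\in\cC}u^\top y .
\]
By \eqref{eq:sum}, $\cC$ is compact and all its points have the same coordinate
sum.

\begin{theorem}[Coupling formula; Theorem 4.2 of \citep{lzk}]
\label{thm:coupling}
Under \eqref{eq:constant}, every integrable $F$ satisfies
\[
  U(F)=\sup_{\gamma\in\Gamma(F)}\E_\gamma\,\sigma(\bY),
  \qquad
  L(F)=-\sup_{\gamma\in\Gamma(F)}\E_\gamma\,\sigma(-\bY),
\]
where $\bY=(Y_1,\ldots,Y_K)$ has law $\gamma$.
\end{theorem}

The original proof of this formula is already short. We include it so that the
next result is proved from the definitions.

\section{Universal sharpness of the AIPW envelope}
\label{sec:aipw}

Let $e_a$ be the $a$th unit vector. For a baseline $\xi\in\R^K$ and $y\in\R$,
put
\[
  z_a(y;\xi):=\xi+\frac{y-\xi_a}{\mu_a}\,e_a,
  \qquad
  \Psi_\pm(\xi):=\sum_a\mu_a\,\E_{F_a}\sigma\{\pm z_a(Y_a;\xi)\}.
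\]
The \emph{AIPW envelope} has endpoints
$U^{\mathrm{AIPW}}(F):=\inf_\xi\Psi_+(\xi)$ and
$L^{\mathrm{AIPW}}(F):=-\inf_\xi\Psi_-(\xi)$. For every $y\in\R^K$,
\begin{equation}
  \sum_a\mu_az_a(y_a;\xi)=y .
  \label{eq:average}
\end{equation}
Convexity of $\sigma$ and Theorem~\ref{thm:coupling} therefore give
$L^{\mathrm{AIPW}}\le L\le U\le U^{\mathrm{AIPW}}$. The set $\cC$ is
\emph{coordinatewise two-level} if no coordinate takes more than two values on
its extreme points.

\begin{theorem}[Two-level criterion; Theorem 5.1 of \citep{lzk}]
\label{thm:aipw}
Under \eqref{eq:constant}, the following are equivalent:
\begin{enumerate}[label=(\roman*),itemsep=1pt,topsep=3pt]
\item $U^{\mathrm{AIPW}}(F)=U(F)$ for every integrable $F$;
\item $L^{\mathrm{AIPW}}(F)=L(F)$ for every integrable $F$;
\item $\cC$ is coordinatewise two-level.
\end{enumerate}
\end{theorem}

For sufficiency, subadditivity of $\sigma$ bounds $\Psi_+$ by an expression free
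of $\mu$. Pairing the upper level of each coordinate with the upper tail of its
outcome shows that this bound is tight after optimizing $\xi$. For necessity,
one outcome takes three values and the others are constant. Equality would then
force $\xi$ to solve a linear system, which the constant coordinate sum of $\cC$
makes inconsistent.

\section{Discussion}

The proofs show how little of the model is needed to produce the worst case. The
lower bound in Theorem~\ref{thm:radius} uses only pairs of laws that share one
finitely supported history distribution and have binary outcomes. Thus the
worst-case width, taken over all history distributions, would remain
$\Omega_g(b)$ even if the law of $H$ were published with the release.

They also separate the roles of the assumptions. In Theorem~\ref{thm:radius},
positivity prevents the separating hyperplane from being vertical, and the
constant sum in \eqref{eq:sum} allows outcomes to be centered at $1/2$. In
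Theorem~\ref{thm:aipw}, the constant sum is needed only for necessity.

\begin{thebibliography}{99}

\bibitem{lzk}
K.~Lee, Y.~Zou, and M.~R. Kosorok.
What a data release must preserve for off-policy evaluation.
arXiv:2610.15283, 2026.

\bibitem{smolyak}
S.~A. Smolyak.
\emph{On Optimal Restoration of Functions and Functionals of Them} (in Russian).
Candidate dissertation, Moscow State University, 1965.

\bibitem{bakhvalov}
N.~S. Bakhvalov.
On the optimality of linear methods for operator approximation in convex classes
of functions.
\emph{USSR Computational Mathematics and Mathematical Physics}, 11(4):244--249,
1971.

\bibitem{mn}
I.~Meilijson and A.~N\'adas.
Convex majorization with an application to the length of critical paths.
\emph{Journal of Applied Probability}, 16(3):671--677, 1979.

\bibitem{dudik}
M.~Dud\'ik, J.~Langford, and L.~Li.
Doubly robust policy evaluation and learning.
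In \emph{International Conference on Machine Learning}, 2011.

\bibitem{rockafellar}
R.~T. Rockafellar.
\emph{Convex Analysis}.
Princeton University Press, 1970.

\bibitem{donoho}
D.~L. Donoho.
Statistical estimation and optimal recovery.
\emph{Annals of Statistics}, 22(1):238--270, 1994.

\bibitem{bnt}
D.~Bertsimas, K.~Natarajan, and C.-P. Teo.
Probabilistic combinatorial optimization: Moments, semidefinite programming, and
asymptotic bounds.
\emph{SIAM Journal on Optimization}, 15(1):185--209, 2004.

\bibitem{chen}
L.~Chen, W.~Ma, K.~Natarajan, D.~Simchi-Levi, and Z.~Yan.
Distributionally robust linear and discrete optimization with marginals.
\emph{Operations Research}, 2022. doi:10.1287/opre.2021.2243.

\end{thebibliography}

\appendix

\section{Exact releases and worst-case ambiguity}
\label{app:release}

This appendix proves the two results of Section~\ref{sec:release}. The one
outside fact it uses is weak separation \citep[Theorem~11.3]{rockafellar}: if
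$S\subset\R^n$ is nonempty and convex and $p\notin S$, then some $\theta\ne0$
satisfies $\theta^\top x\le\theta^\top p$ for all $x\in S$. The set $S$ need not
be closed.

\subsection{Exchanging two histories}

\paragraph{Proof of Theorem~\ref{thm:exact}.}
If the weights are constant on fibers, then $w_b(H,A)Y$ is a fixed function of
$(G,A,Y)$. The released law determines its mean $V_b$.

Suppose instead that $w_b(h,a)\ne w_b(h',a)$ for some $a\in I$ and $h,h'$ in one
fiber. Give $h$ and $h'$ probabilities $\kappa/\mu(a\mid h)$ and
$\kappa/\mu(a\mid h')$, where $\kappa>0$ makes them sum to one. Take
$Y(a)=\ind\{H=h\}$ under one law and $Y(a)=\ind\{H=h'\}$ under another, with all
other potential outcomes zero. Under both laws,
\[
  \Pr(A=a,Y=1)=\Pr(A=a,Y=0)=\kappa,
\]
and nothing else about $(G,A,Y)$ differs. The values of $V_b$ are
$\kappa w_b(h,a)$ and $\kappa w_b(h',a)$, so the release is not exact. The last
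assertion of the theorem restates the criterion. \qed

\subsection{Reflection and separation}

\paragraph{Proof of Theorem~\ref{thm:radius}.}
Let $W\ge0$ be the supremum in the theorem. Equivalently, $W$ is the supremum of
the difference in $V_b$ between two admissible laws on $\cH_g$ with outcomes in
$[0,1]$ and a common law of $(A,Y)$.

\paragraph{Upper bound.}
Take $c\in\R^I$ and set $c_a=0$ for $a\notin I$. By \eqref{eq:sum},
\[
  V_b=\frac{s_b}2+\E\bigl\{c_A(Y-\tfrac12)\bigr\}
  +\E\sum_{a\in I}\mu(a\mid H)\{w_b(H,a)-c_a\}\{Y(a)-\tfrac12\}.
\]
The first two terms are determined by the law of $(A,Y)$. The third has absolute
value at most
$\frac12\sup_{h\in\cH_g}\sum_{a\in I}\mu(a\mid h)|w_b(h,a)-c_a|$.
Subtracting the identities for two laws and taking the infimum over $c$ gives
$W\le\Omega_g(b)$.

\paragraph{Lower bound.}
Fix $t>W$. Let $S\subset\R^I\times\R$ be the convex hull of the points
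\[
  \Bigl(\bigl(\mu(a\mid h)x_a\bigr)_{a\in I},\ \sum_{a\in I}\alpha_b(h)_ax_a\Bigr),
  \qquad h\in\cH_g,\quad x\in\{-1,1\}^I .
\]
We claim that $(0,t)\notin S$. Otherwise some finitely supported random pair
$(H,X)$ in $\cH_g\times\{-1,1\}^I$ satisfies
\[
  \E\{\mu(a\mid H)X_a\}=0\quad(a\in I),
  \qquad
  \E\sum_{a\in I}\alpha_b(H)_aX_a=t .
\]
Define two laws by $Y(a)=(1\pm X_a)/2$ for $a\in I$ and $Y(a)=0$ otherwise. They
have the same law of $A$ and, by the first equation, the same probabilities
$\Pr(A=a,Y=1)$. By the second equation, their values differ by $t>W$. This is
impossible, and the claim follows.

Weak separation now gives a nonzero vector $(-c,\lambda)\in\R^I\times\R$ whose
inner product with each point of $S$ is at most $\lambda t$. Maximizing over the
signs $x$ yields
\[
  \sum_{a\in I}\mu(a\mid h)\,|\lambda w_b(h,a)-c_a|\le\lambda t
  \qquad(h\in\cH_g).
\]
Since $t>0$, we have $\lambda\ge0$. If $\lambda=0$, positivity of $\mu$ on $I$
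forces $c=0$, which is excluded. The center $c/\lambda$ therefore shows that
$\Omega_g(b)\le t$. Let $t\downarrow W$. \qed

\section{Finite-category refinement}
\label{app:refine}

This appendix compares partitions with centers and then shows that optimal
centers exist.

\paragraph{Proof of Theorem~\ref{thm:centers}.}
Any nearest-center partition has cost at most $\rho(c_1,\ldots,c_m)$.
Conversely, suppose a partition has cost below $t$. For each cell $B_\ell$ and
each $b$, choose the $b$th block of $c_\ell$ to witness
$\Omega_{B_\ell}(b)<t$, and choose any unused centers arbitrarily. Then
$\rho(c_1,\ldots,c_m)\le t$. Hence $\chi_m(g;\cE)=\inf\rho$, and a minimizer of
$\rho$ gives optimal partitions as stated.

For attainment, let the coordinates of the centers range over
$[-\infty,\infty]$. By positivity, each $d(h,\cdot)$ extends to a continuous
function with values in $[0,\infty]$, infinite exactly when some coordinate is
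infinite. Thus $\rho$ is a supremum of continuous functions on a compact space.
It is lower semicontinuous and has a minimizer. The minimum is finite, since
$d(h,0)\le\max_b\|b\|_1$. A minimizing center with an infinite coordinate is
therefore nearest to no history, and replacing it by $0$ does not increase
$\rho$. \qed

\section{Sharp endpoints and AIPW sharpness}
\label{app:aipw}

This appendix proves the results of Sections~\ref{sec:sharp}--\ref{sec:aipw}
under \eqref{eq:constant}. It uses three standard facts from
\citep{rockafellar}.
\begin{itemize}[leftmargin=1.25em,itemsep=2pt,topsep=3pt]
\item \emph{Strict separation} (Theorem 17.2 and Corollary 11.4.2). If
$N\subset\R^K$ is nonempty and compact and $p\notin\operatorname{conv}N$, then
some $c$ satisfies $c^\top p>c^\top u$ for all $u\in N$.
\item \emph{Minkowski's theorem} (Corollary 18.5.1). A compact convex subset of
$\R^K$ is the convex hull of its extreme points.
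\item \emph{Minimax} (Corollary 37.3.2). If $\cC$ is nonempty, compact, and
convex, and $f:\R^K\times\cC\to\R$ is continuous, convex in its first argument,
and concave in its second, then $\inf_\xi\sup_uf=\sup_u\inf_\xi f$.
\end{itemize}

\subsection{Coupling formula}

\paragraph{Proof of Theorem~\ref{thm:coupling}.}
The inequality $\alpha_b(H)^\top\bY\le\sigma(\bY)$ bounds $U(F)$ from above. For
the reverse bound, choose $h_1,h_2,\ldots\in\cH_g$ whose coefficient vectors are
dense in $\alpha_b(\cH_g)$. Draw $\bY$ from any $\gamma\in\Gamma(F)$, and let
$H_n$ be the first of $h_1,\ldots,h_n$ that maximizes $\alpha_b(h_i)^\top\bY$.
The pair $(H_n,\bY)$ specifies an admissible law with marginals $F$. Moreover,
$\alpha_b(H_n)^\top\bY\to\sigma(\bY)$, with absolute values dominated by
$\|b\|_1\|\bY\|_\infty$. Hence $U(F)\ge\E_\gamma\sigma(\bY)$. Negating the
outcomes gives the formula for $L(F)$. \qed

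\subsection{Proof of Theorem~\ref{thm:aipw}}

Since $z_a(-y;-\xi)=-z_a(y;\xi)$, negating the outcomes turns $U$ into $-L$ and
$U^{\mathrm{AIPW}}$ into $-L^{\mathrm{AIPW}}$. So (i) and (ii) are equivalent,
and it remains to compare (i) with (iii). Write $l_a$ and $r_a$ for the minimum
and maximum of $u_a$ on $\cC$.

\paragraph{Sufficiency.}
Assume (iii). Sublinearity of $\sigma$ gives
$\mu_a\sigma\{z_a(y;\xi)\}\le\mu_a\sigma(\xi)+\sigma\{(y-\xi_a)e_a\}$. Taking
expectations and summing over $a$,
\[
  \Psi_+(\xi)\le\max_{u\in\cC}f(\xi,u),
  \qquad
  f(\xi,u):=u^\top\xi+\sum_a\E_{F_a}\sigma\{(Y_a-\xi_a)e_a\}.
\]
The function $f$ is finite, continuous, convex in $\xi$, and affine in $u$. By
minimax, and because $U\le U^{\mathrm{AIPW}}$, it suffices to show that
$\inf_\xi f(\xi,u)\le U(F)$ for each $u\in\cC$.

Write $u=\E X$, where $X$ is a random extreme point of $\cC$. By (iii),
$X_a\in\{l_a,r_a\}$. Put $q_a=\Pr(X_a=l_a)$. Given $X$, draw $T_a$ uniformly
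from $(0,q_a)$ if $X_a=l_a$ and from $(q_a,1)$ otherwise. Then $T_a$ is uniform
on $(0,1)$, so its quantile transform $Y_a:=F_a^{-1}(T_a)$ has law $F_a$. Since
$\sigma(te_a)=\max(l_at,r_at)$,
\[
  f(\xi,u)-\E X^\top\bY
  =\sum_a\E\bigl\{(r_a-X_a)(Y_a-\xi_a)_++(X_a-l_a)(\xi_a-Y_a)_+\bigr\}.
\]
If $0<q_a<1$, the $a$th term vanishes at $\xi_a=F_a^{-1}(q_a)$. If $q_a=1$ or
$q_a=0$, integrability makes it tend to zero as $\xi_a\to\infty$ or
$\xi_a\to-\infty$, respectively. Therefore
\[
  \inf_\xi f(\xi,u)=\E X^\top\bY\le\E\sigma(\bY)\le U(F).
\]

\paragraph{Necessity.}
Assume (iii) fails. Then some extreme point $p$, action $k$, and $\delta>0$
satisfy $l_k<p_k-\delta$ and $p_k+\delta<r_k$. Because $p$ is extreme, it lies
outside the convex hull of the compact set
$N:=\{u\in\cC:|u_k-p_k|\ge\delta\}$. Choose $c$ with $c^\top p>c^\top u$ for all
$u\in N$. For $t>0$, set
\[
  y^0:=c,\qquad y^\pm:=c\pm te_k,
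\]
and let $v^i\in\cC$ maximize $u^\top y^i$ for $i\in\{-,0,+\}$. Since $c^\top u$
is bounded on $\cC$, we can fix $t$ so large that $v^-_k\le p_k-\delta$ and
$v^+_k\ge p_k+\delta$. Then $v^\pm\in N$, while $c^\top v^0\ge c^\top p$ gives
$v^0\notin N$. The differences $d^\pm:=v^0-v^\pm$ thus satisfy
\begin{equation}
  c^\top d^->0,\qquad c^\top d^+>0,\qquad d^-_k>0>d^+_k .
  \label{eq:signs}
\end{equation}
These signs show that $d^-$ and $d^+$ are not proportional, so they span a plane
$D$. Every vector in $D$ has coordinate sum zero.

For $a\ne k$, write $\zeta_a(\xi):=z_a(c_a;\xi)$. We claim that no $\xi$ solves
the linear system
\begin{equation}
  \zeta_a(\xi)\perp D\qquad\text{for all }a\ne k.
  \label{eq:system}
\end{equation}
Suppose $\xi$ does. The plane $D$ contains some $d\ne0$ orthogonal to $\xi$.
Its coordinates sum to zero, so $d_j\ne0$ for some $j\ne k$. Now
$0=d^\top\zeta_j(\xi)=d_j(c_j-\xi_j)/\mu_j$ gives $\zeta_j(\xi)=\xi$, and hence
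$\xi\perp D$. Consequently $D$ is orthogonal to
\[
  \mu_k\xi+\sum_{a\ne k}\mu_a\zeta_a(\xi)=c+(\xi_k-c_k)e_k .
\]
By \eqref{eq:signs}, however, this vector has positive inner product with $d^-$
if $\xi_k\ge c_k$, and with $d^+$ otherwise. This proves the claim.

Let $\bY$ be uniform on $\{y^-,y^0,y^+\}$, with marginals $F$. Only $Y_k$ is
random, so $F$ has just one coupling and $U(F)=\frac13\sum_i(v^i)^\top y^i$.
For any $\xi$, put
\[
  \Delta^i_a:=\sigma\{z_a(y^i_a;\xi)\}-(v^i)^\top z_a(y^i_a;\xi)\ge0 .
\]
For $a\ne k$ we have $y_a^i=c_a$, so
$\Delta_a^\pm-\Delta_a^0=(d^\pm)^\top\zeta_a(\xi)$. With \eqref{eq:average},
this gives
\[
  \Psi_+(\xi)-U(F)
  =\frac13\sum_{a,i}\mu_a\Delta_a^i
  \ge\frac13\sum_{a\ne k}\mu_a\max_\pm\bigl|(d^\pm)^\top\zeta_a(\xi)\bigr| .
\]
The right side is a fixed norm of the vector
$\bigl((d^\pm)^\top\zeta_a(\xi)\bigr)_{a\ne k,\,\pm}$. As $\xi$ varies, this
vector ranges over an affine subspace of $\R^{2(K-1)}$. The subspace is closed,
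and it misses the origin because \eqref{eq:system} has no solution. The right
side is therefore bounded below by a positive constant, and
$U^{\mathrm{AIPW}}(F)>U(F)$. \qed

\section{Positioning and scope}
\label{app:positioning}

This appendix attributes the ingredients of the proofs and states what is not
covered.

\subsection{Related arguments}

\paragraph{The original proofs.}
Several steps are retained from \citep{lzk}. The upper bound in
Theorem~\ref{thm:radius} uses their test function $c_A(Y-\frac12)$, applied here
to all outcomes in $[0,1]$. The passage between partitions and centers, the
approximation by finitely many histories in Theorem~\ref{thm:coupling}, and the
decomposition of the AIPW gap into nonnegative terms are theirs. So are the use
of minimax and random extreme points for sufficiency, and the idea of making all
but one outcome constant for necessity. The reduction of necessity to
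\eqref{eq:system} is, to our knowledge, new.

\paragraph{Optimal recovery.}
Smolyak's lemma says that linear rules are optimal for recovering a linear
functional from linear data on a symmetric convex class
\citep{smolyak,bakhvalov}. Its classical proof takes a supporting hyperplane to
the set of data--value pairs. Donoho \citep{donoho} connects optimal recovery
with statistical estimation, and \citep{lzk} mentions this connection as an
interpretation of the radius. Appendix~\ref{app:release} turns it into the
proof, with reflection of outcomes supplying the symmetry.

\paragraph{Optimization with given marginals.}
After shifting and rescaling coordinates, a coordinatewise two-level set is a
$0/1$ polytope. The quantity $\inf_\xi\max_uf(\xi,u)$ in
Appendix~\ref{app:aipw} then becomes the bound of Meilijson and N\'adas
\citep{mn}; see \citep{bnt,chen} for later developments. The tightness of that
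bound is classical, and we have reproved it in full. What we add is the
observation that subadditivity places the AIPW endpoint between it and the sharp
endpoint.

\subsection{Scope boundaries}

The five theorems are proved for arbitrary fibers and without a uniform lower
bound on the behavior probabilities. Theorems~\ref{thm:exact},
\ref{thm:radius}, and~\ref{thm:centers} allow $\mu$ to vary within a fiber.

Our witness for a positive AIPW gap gives one outcome three values, whereas the
witness in \citep{lzk} needs only two. The statement of Theorem~\ref{thm:aipw}
does not restrict the support size. We do not revisit the finite-data repair
algorithm, its complexity, the converse criterion for identifying a single
marginal, or the empirical studies of \citep{lzk}.

\end{document}
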